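\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\plog}{\mathrm{polylog}}
\newcommand{\Sspec}{\mathsf{Spec}}
\newcommand{\Scut}{\mathsf{Cut}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Optimal Bounds for Sketching Graphs with High Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits are needed to answer a cut or Laplacian quadratic form query on an $n$-vertex graph with relative error $\eps\ge n^{-1/3}$ and failure probability $2^{-k}$, for every $k$ between $\lg n$ and $n$. For quadratic forms the answer is
$\Theta(\min\{n\sqrt{k\lg n}/\eps,\ n\lg n/\eps^2\})$.
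For cuts it is
$\Theta(n\lg n/\eps+n\lg(1+\eps\sqrt k)/\eps^2)$,
provided $1/\eps$ is at least polylogarithmic in $n$. These bounds join the ``for each'' model of \cite{andoni} to the ``for all'' bound of \cite{ckst}. The two problems have the same complexity at both ends of the range, but in between cuts are asymptotically cheaper than quadratic forms, by a factor as large as $\lg n/\lg\lg n$. The lower bounds come from local versions of the rigidity phenomenon of \cite{ckst}, and the upper bounds from new sketches that are not graphs.
\end{abstract}

\section{Introduction}
An $\eps$-spectral sparsifier of a weighted graph $G$ on $n$ vertices is a graph $H$ with
$$(1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G.$$
Sparsifiers with $O(n/\eps^2)$ edges always exist \cite{bss}, so $O(n\lg n/\eps^2)$ bits are enough to approximate every value $x^TL_Gx$. Carlson, Kolla, Srivastava and Trevisan \cite{ckst} proved that no data structure does better, even if it only has to answer cut queries $x\in\{0,1\}^n$. On the other hand, $n\,\plog(n)/\eps$ bits suffice if each query may fail with probability $1/\mathrm{poly}(n)$, again both for cuts \cite{andoni} and for quadratic forms \cite{sidford}.

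These results describe the two ends of a scale. A sketch with failure probability $2^{-k}$ can be trusted on any fixed collection of about $2^k$ queries, and there are $2^n$ cuts. It is natural to ask how much confidence it takes to force the second factor of $1/\eps$, how much it takes to force the logarithm, and whether restricting to cuts ever helps. The last question was raised for the ``for all'' model in \cite{andoni}.

\begin{definition}
An {\em $(\eps,k)$-spectral sketching scheme} consists of an encoder, which maps a graph $G$ to a bit string of fixed length, and a decoder, which maps this string to a function $f:\R^n\to\R$. The two may share random bits that are independent of $G$. We require that for every $G$ and every $x\in\R^n$,
\begin{equation}\label{eqn:sketch}
(1-\eps)x^TL_Gx\le f(x)\le(1+\eps)x^TL_Gx
\end{equation}
with probability at least $1-2^{-k}$. In an {\em $(\eps,k)$-cut sketching scheme} this is required only for $x\in\{0,1\}^n$. The length of the string is the {\em size} of the scheme, and the smallest possible sizes are denoted $\Sspec(n,\eps,k)$ and $\Scut(n,\eps,k)$.
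\end{definition}

In this paper we find both quantities up to constant factors for all $\lg n\le k\le n$:
\begin{align*}
\Sspec(n,\eps,k)&=\Theta\left(\min\left\{\frac{n\sqrt{k\lg n}}{\eps},\ \frac{n\lg n}{\eps^2}\right\}\right)&&\text{(Theorem \ref{thm:spec})},\\
\Scut(n,\eps,k)&=\Theta\left(\frac{n\lg n}{\eps}+\frac{n}{\eps^2}\lg\big(1+\eps\sqrt k\big)\right)&&\text{(Theorems \ref{thm:cutlb} and \ref{thm:cutub})}.
\end{align*}
Here $n^{-1/3}\le\eps\le1/100$, and the upper bound for cuts also assumes $\eps\le\lg^{-13}n$. The lower bounds hold for unweighted graphs. The upper bounds hold for polynomially bounded weights, and do not need shared randomness (Remark \ref{rem:newman}). Some values of the optimal number of bits per vertex are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
$k$&$\lg n$&$\lg^2n$&$1/\eps^2$&$\lg n/\eps^2$&$n$\\\hline
spectral&$\lg n/\eps$&$\lg^{3/2}n/\eps$&$\sqrt{\lg n}/\eps^2$&$\lg n/\eps^2$&$\lg n/\eps^2$\\
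cut&$\lg n/\eps$&$\lg n/\eps$&$1/\eps^2$&$\lg\lg n/\eps^2$&$\lg n/\eps^2$
\end{tabular}
\end{center}
The last column recovers the theorem of \cite{ckst}, and the first closes the polylogarithmic gap for sketches that succeed with high probability. The columns in between show that the logarithm of \cite{ckst} has different causes in the two problems. Sparsifiers are already optimal spectral sketches at $k=\lg n/\eps^2$. For cuts the logarithm is really $\lg(\eps^2k)$, which reaches $\lg n$ only when $\eps^2k$ is a power of $n$. To our knowledge this is the first asymptotic separation between cut and spectral sketching of graphs by unrestricted data structures.

\subsection{Related Work}
For constant failure probability, \cite{andoni} proved a lower bound of $\Omega(n/\eps)$ bits. Repeating the sketches of \cite{andoni,sidford} gives size $nk\,\plog(n)/\eps$. Sketches that are themselves graphs were constructed in \cite{chu}, and streaming versions in \cite{ding,liu}. All of these constructions lose polylogarithmic factors, which would hide the separation above.

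Two separations between cut and spectral approximation are known in restricted models. Chen, Shi and Trevisan \cite{cst} found a constant factor gap between the numbers of edges needed by subgraph sparsifiers. Chen, Chen and Yang \cite{ccy}, building on \cite{ckl}, found a polynomial gap between the numbers of linear measurements needed to sparsify a weighted graph.

\subsection{Techniques}
The rigidity lemmas of \cite{ckst} say that a $d$-regular graph is mostly determined by its cuts when the error is well below $1/\sqrt d$. We ask how few queries are needed to determine a small piece of the graph. Take $d\approx\sqrt t/\eps$, and let each edge have $q$ possible endpoints. Then $t$ edges at one vertex can be mostly recovered from $q^t$ spectral queries supported on stars. A cut query cannot put extra weight on the center of a star, so we query all cuts of a subgraph on $2tq$ vertices instead. In both cases the sketch needs $\Omega(nd\lg q)$ bits, but the first argument uses $k\approx t\lg q$ and the second $k\approx tq$.

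The upper bounds show that this difference is real. The spectral sketch is short: we store a sparsifier that is too coarse, precondition by it, and estimate the remainder with an inner product protocol in the style of \cite{knr}.

The cut sketch takes more work. Following \cite{andoni}, we decompose the graph into expanding clusters and write a cut as a sum of degrees minus twice the weight inside a small set. We avoid the usual logarithmic loss by asking for less expansion from larger sets and by nesting the clusters of different weight classes. We then store the edges in a weighted analogue of a Bloom filter \cite{bloom,carter}, which does not name their endpoints. The filter is unreliable only on very small sets. We deal with these by listing small dense subgraphs explicitly, which is affordable because their edges share few endpoints.

\subsection{Notation and Organization}
We write $\lg$ for the binary logarithm and $\|\cdot\|_F$ for the Frobenius norm. Graphs have no parallel edges, and input weights are positive integers bounded by a fixed polynomial in $n$. All theorems assume that $n$ is sufficiently large, $n^{-1/3}\le\eps\le1/100$ and $\lg n\le k\le n$. Our constructions remain valid for $\eps\ge n^{-1/2}$ and $k\le2n$, so it is enough for them to achieve error $O(\eps)$ with failure probability $\plog(n)2^{-k}$.

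Section 2 treats spectral sketches and sets up the graphs used in both lower bounds. The lower and upper bounds for cuts are in Sections 3 and 4.

\section{Bounds for Spectral Sketches}
\begin{theorem}\label{thm:spec}
$\Sspec(n,\eps,k)=\Theta\big(\min\{n\sqrt{k\lg n}/\eps,\ n\lg n/\eps^2\}\big)$.
\end{theorem}
The upper bound uses only one fact about graphs.
\begin{theorem}[\cite{bss}]\label{thm:bss}
For $0<\eta<1$, every graph has an $\eta$-spectral sparsifier that is a reweighted subgraph with $O(n/\eta^2)$ edges.
\end{theorem}
Rounding the weights up to multiples of $1/n$ changes the Laplacian by at most $L_G/n$. So for $\eta\ge n^{-1/2}$ we may assume that the weights have this form, and then each edge takes $O(\lg n)$ bits.

\begin{lemma}[Sketching the Remainder]\label{lem:remainder}
Let $\eps\le\eta\le1/2$ and let $H$ be an $\eta$-spectral sparsifier of $G$. There is a sketch of size $O(n\lg n+nk\eta^2/\eps^2)$ from which, without knowing $H$, one can estimate $x^T(L_G-L_H)x$ to within $\eps\,x^TL_Gx$ with probability $1-2^{-k}$, for each $x\in\R^n$.
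\end{lemma}
\begin{proof}
Store a $\frac12$-spectral sparsifier of $G$, with Laplacian $L_0$. The three Laplacians have the same kernel. Put
$$M=L_0^{+/2}(L_G-L_H)L_0^{+/2},\qquad Y=L_0^{1/2}xx^TL_0^{1/2},$$
where $L_0^{+/2}$ is the square root of the pseudoinverse. The quantity we want is $\langle M,Y\rangle$. The encoder knows $M$, the decoder knows $Y$, and
$$\|M\|_F\le\sqrt n\,\|M\|\le2\eta\sqrt n,\qquad\|Y\|_F=x^TL_0x\le\tfrac32x^TL_Gx.$$
Append a coordinate to $M/(2\eta\sqrt n)$ to make a unit vector $u$, and append a zero to $Y$. For a shared standard Gaussian vector $g$, store the single bit $\mathrm{sign}\langle g,u\rangle$. The random variable
$$2\eta\sqrt n\cdot\sqrt{\pi/2}\cdot\mathrm{sign}\langle g,u\rangle\cdot\langle g,Y\rangle$$
has mean $\langle M,Y\rangle$ and second moment $2\pi\eta^2n\|Y\|_F^2$. By Chebyshev's inequality, the average of $O(n\eta^2/\eps^2)$ independent copies is accurate enough with probability $3/4$. Take the median of $O(k)$ such averages.
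\end{proof}

We now describe the hard graphs. Let $T=\lfloor(100\eps)^{-2}\rfloor$. For an integer $1\le t\le T$ put
$$d=t\left\lfloor\frac1{100\eps\sqrt t}\right\rfloor,\qquad\text{so that}\qquad\frac{\sqrt t}{200\eps}\le d\le\frac{\sqrt t}{100\eps}\le\frac{n^{2/3}}{10^4}.$$
Let $q\ge2^{10}$ be an integer with $2dq\le n$. Start from $\lfloor n/(2dq)\rfloor$ disjoint copies of $K_{d,d}$. Replace each vertex by a {\em fiber} of $q$ vertices and each edge by an arbitrary perfect matching between the two fibers, and add isolated vertices to reach $n$. Let $\mathcal G_{t,q}$ be the set of graphs obtained in this way.

Each of them has the same number $m\ge nd/4$ of edges. It is specified by $m$ {\em symbols} in $\{1,\dots,q\}$, giving the neighbor of each left vertex in each adjacent fiber. Fix a partition of the edges of every $K_{d,d}$ into copies of $K_{t,t}$. Each copy becomes a $t$-regular induced subgraph on $2tq$ vertices, which we call a {\em tile}.

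\begin{lemma}\label{lem:count}
Suppose that the symbols can be guessed from the sketch so that, for every $G\in\mathcal G_{t,q}$, the expected fraction of correct guesses is at least $4/5$. Then the sketch has size $\Omega(n\sqrt t\lg q/\eps)$.
\end{lemma}
\begin{proof}
By Markov's inequality and averaging, we can fix the random bits so that at least half of the graphs are guessed with at most $0.4m$ mistakes. One guess is this close to at most $2^mq^{0.4m}$ graphs, whereas $|\mathcal G_{t,q}|=(q!)^{m/q}\ge(q/e)^m$. The size is therefore at least
$$m(0.6\lg q-\lg(2e))-1\ge\tfrac14m\lg q,$$
where we used $\lg q\ge10$.
\end{proof}

\begin{lemma}[Local Rigidity of Spectral Approximation]\label{lem:specrigid}
Let $G\in\mathcal G_{t,q}$ and let $u$ be a left vertex of a tile. There are $q^t$ queries, not depending on $G$, such that if \eqref{eqn:sketch} holds for all of them then we can guess at least $0.98t$ of the $t$ symbols of $u$ in this tile. For $t=1$ they are cut queries.
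\end{lemma}
\begin{proof}
For each set $B$ containing one vertex from each right fiber of the tile, query $x=\sqrt t\,\mathbf 1_u+\mathbf 1_B$. Writing $N(u)$ for the neighborhood of $u$, we have
$$x^TL_Gx=2dt-2\sqrt t\,|N(u)\cap B|.$$
So $f(x)$ determines $|N(u)\cap B|$ to within $\eps d\sqrt t\le t/100$. One of the sets $B$ is contained in $N(u)$. Hence the set that minimizes $f$ contains at least $0.98t$ neighbors of $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
For the lower bound take $q=\lfloor n^{1/3}\rfloor$ and $t=\min\{T,\lfloor k/\lg n\rfloor\}$. Then $q^t2^{-k}\le1/16$, so each application of Lemma \ref{lem:specrigid} succeeds with probability at least $15/16$. Lemma \ref{lem:count} gives size $\Omega(n\sqrt t\lg n/\eps)$, as required.

For the upper bound, if $k\ge\lg n/\eps^2$ we store an $\eps$-spectral sparsifier. Otherwise let $\eta^2=\eps\sqrt{(\lg n)/k}$, which lies in $[\eps^2,\eps]$. Store an $\eta$-spectral sparsifier $H$ together with the sketch of Lemma \ref{lem:remainder}, and add the two answers. The size is
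$$O\left(\frac{n\lg n}{\eta^2}+\frac{nk\eta^2}{\eps^2}\right)=O\left(\frac{n\sqrt{k\lg n}}{\eps}\right),$$
which matches the lower bound.
\end{proof}

\begin{remark}\label{rem:newman}
Shared randomness can be removed by Newman's argument \cite{newman}. There are $2^{\mathrm{poly}(n)}$ pairs consisting of a graph and a cut. By a Chernoff bound, some fixed list of $2^k\mathrm{poly}(n)$ random strings at most doubles the failure probability for every pair, and an index into this list takes $O(k)$ bits. The same works for spectral queries if the decoder first rescales $x$ and rounds it to an $\eps$-net of the unit sphere in the seminorm $(x^TL_0x)^{1/2}$.
\end{remark}

\section{Lower Bound for Cut Sketches}
The next lemma is an additive version of the cut rigidity lemma of \cite{ckst}, applied inside one tile. We use Khintchine's inequality \cite{szarek}: a sum of $r$ independent uniform signs has expected absolute value at least $\sqrt{r/2}$.

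\begin{lemma}[Local Rigidity of Cut Approximation]\label{lem:cutrigid}
Let $G\in\mathcal G_{t,q}$, and suppose \eqref{eqn:sketch} holds for the indicator vectors of all $2^{2tq}$ subsets of a tile. Then we can guess at least a $0.92$ fraction of the symbols of this tile.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be sets of left and right vertices of the tile, joined by $e(A,B)$ edges. The cut of $A\cup B$ in $G$ has size $d(|A|+|B|)-2e(A,B)\le2dtq$, so $f$ determines $e(A,B)$ to within $\eps dtq$. Guess any choice of matchings for the tile that is consistent with all these estimates.

Let $M$ be the difference between the true and the guessed biadjacency matrices. The sum of $M$ over any rectangle is at most $2\eps dtq$ in absolute value. Thus $|\tau^TM\sigma|\le8\eps dtq$ for all sign vectors $\tau,\sigma$, that is, $\|M\sigma\|_1\le8\eps dtq$. If $r_u\le t$ symbols of $u$ are wrong, then row $u$ of $M$ has exactly $2r_u$ nonzero entries, each equal to $\pm1$. Taking $\sigma$ uniformly at random,
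$$\sum_u\frac{r_u}{\sqrt t}\le\sum_u\sqrt{r_u}\le\E\|M\sigma\|_1\le8\eps dtq.$$
Since $\eps d\le\sqrt t/100$, at most $0.08t^2q$ of the $t^2q$ symbols are wrong.
\end{proof}

\begin{theorem}\label{thm:cutlb}
$\Scut(n,\eps,k)=\Omega\big(n\lg n/\eps+n\lg(1+\eps\sqrt k)/\eps^2\big)$.
\end{theorem}
\begin{proof}
The first term follows from Lemmas \ref{lem:count} and \ref{lem:specrigid} with $t=1$ and $q=\lfloor n^{1/3}\rfloor$.

For the second, take $t=\min\{T,\lfloor k/2^{12}\rfloor\}$ and $q=\lfloor k/(4t)\rfloor\ge2^{10}$. If $t<T$ then $q\le2^{11}$, and if $t=T$ then $d=t$, so in both cases $2dq\le n$. Since $2^{2tq}2^{-k}\le1/16$, Lemmas \ref{lem:cutrigid} and \ref{lem:count} give size $\Omega(n\sqrt t\lg q/\eps)$. If $t<T$ this is $\Omega(n\sqrt k/\eps)$. If $t=T$ it is $\Omega(n\lg q/\eps^2)$, with $q\ge\max\{2^{10},\eps^2k\}$. Either bound implies the claim.
\end{proof}

\section{Upper Bound for Cut Sketches}
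\begin{theorem}\label{thm:cutub}
If $\eps\le\lg^{-13}n$, then $\Scut(n,\eps,k)=O\big(n\lg n/\eps+n\lg(1+\eps\sqrt k)/\eps^2\big)$.
\end{theorem}
Throughout this section let
$$\ell=\lg n,\qquad D=\sqrt k/\eps,\qquad d=\min\{D,\eps^{-2}\},\qquad\Phi=n\ell/\eps+nd\lg(2D/d).$$
The bound in the theorem is $\Theta(\Phi)$, and $\Phi\ge n\ell^{14}$.

Let $H$ be a $d^{-1/2}$-spectral sparsifier of $G$ with $O(nd)$ edges. It suffices to sketch the cuts of $H$. This is clear if $d=\eps^{-2}$, and if $d=D$ then Lemma \ref{lem:remainder} estimates the difference using $O(n\ell+nD)$ bits. After rescaling, the weights of $H$ are positive integers bounded by $\mathrm{poly}(n)$. An edge has {\em class} $j$ if its weight lies in $[2^j,2^{j+1})$, so $0\le j\le J=O(\ell)$.

Given a cut, let $C$ be its weight in $H$, and let $m_j$ be the number of edges of $H$ of class at least $j$ that cross it. Then
\begin{equation}\label{eqn:mj}
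m_j\le C/2^j\qquad\text{and}\qquad\sum_j2^jm_j\le2C.
\end{equation}
We store a $\frac12$-spectral sparsifier of $G$, which gives the decoder a number $\widetilde C$ with $C\le\widetilde C\le9C$. In particular we may assume $C>0$.

\subsection{Filters and Clusters}
The first ingredient stores a sparse vector in space that does not depend on its dimension. It uses rejection sampling from shared randomness, as in \cite{hjmr}.

\begin{lemma}[Filter]\label{lem:filter}
Let $1/\gamma\ge2$ be an integer. A vector $\alpha\in[0,1]^N$ with at most $m$ nonzero entries has a sketch of size $O(m\lg(1/\gamma)+\lg k)$ with the following property. For each set $I$ of coordinates, with probability $1-O(2^{-k})$, it gives $\sum_{i\in I}\alpha_i$ to within $O(\gamma\sqrt{k|I|}+k)$. If $I$ is contained in the support of $\alpha$, the error is $O(\gamma\sqrt{k|I|})$.
\end{lemma}
\begin{proof}
The shared randomness is a sequence of independent vectors with independent entries. Each entry is $0$ with probability $1-\gamma^2$ and is otherwise uniform on $\{\pm\gamma,\pm2\gamma,\dots,\pm1\}$. The encoder rounds the nonzero entries of $\alpha$ to adjacent multiples of $\gamma$, independently and without bias. It then stores the index of the first vector $\xi$ in the sequence that takes the rounded values on the support of $\alpha$. Each vector does so with probability at least $(\gamma^3/2)^m$, so the index is at most $\lceil k\rceil(2/\gamma^3)^m$ except with probability $e^{-k}$.

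The selection does not look at entries outside the support. Hence the errors $\xi_i-\alpha_i$ are independent, with mean zero and variance at most $\gamma^2$. They are bounded by $1$, and by $\gamma$ on the support. The decoder outputs $\sum_{i\in I}\xi_i$, and the two bounds are the inequalities of Bernstein and Hoeffding.
\end{proof}

The second ingredient is an expander decomposition that discards only $O(\lambda n)$ edges, regardless of the number of classes. For $\lambda\ge1$ define $h_\lambda(0)=0$ and
$$h_\lambda(s)=\lambda s\cdot\max\Big\{\min\big\{1,\sqrt{\lambda/s}\big\},\ 1/\ell\Big\}.$$

\begin{lemma}[Nested Clusters]\label{lem:clusters}
For every subgraph $F$ of $H$ and every $\lambda\ge1$, one can discard at most $7\lambda n$ edges and find partitions $\mathcal P_0,\dots,\mathcal P_J$ of the vertices, each refining the one before, such that:
\begin{enumerate}
\item[(a)] every edge of class $j$ that is kept lies inside a cluster of $\mathcal P_j$;
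\item[(b)] whenever a cluster of $\mathcal P_j$ is split into two parts, the smaller of size $s$, at least $h_\lambda(s)$ edges of $F$ (kept or not) of class at least $j$ join the two parts.
\end{enumerate}
\end{lemma}
\begin{proof}
Begin with a single cluster. For $j=0,\dots,J$ in turn, as long as some split violates (b), perform it and discard the edges of class at least $j$ between the two parts. The result is $\mathcal P_j$. Both (a) and (b) hold by construction.

A split into parts of sizes $s\le s'$ discards at most $\min\{ss',h_\lambda(s)\}$ edges. Charge them equally to the vertices of the smaller part, so that each pays at most
$$\min\big\{s',\ \lambda,\ \lambda\sqrt{\lambda/s}\big\}+\lambda/\ell.$$
Fix a vertex. The value of $s$ at least halves from one of its charges to the next, so the terms $\lambda/\ell$ sum to at most $\lambda$. The first terms sum to at most $\lambda/(1-2^{-1/2})<4\lambda$ while $s\ge\lambda$. The first charge with $s<\lambda$ adds at most $\lambda$. In all later charges the larger parts are disjoint subsets of a set of fewer than $\lambda$ vertices, so these add at most $\lambda$.
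\end{proof}

We refer to the parts of $\mathcal P_j$ as clusters of {\em level} $j$. By (b), such a cluster is connected by edges of $F$ of class at least $j$. If it is not a singleton, then each of its vertices has at least $\lambda$ such edges inside it, so it has more than $\lambda$ vertices.

Given a cut, the {\em minority set} of $\mathcal P_j$ is the union $S$, over all clusters, of the smaller of the two parts (possibly empty) into which the cut divides the cluster. An edge inside a cluster crosses the cut exactly when it has one endpoint in $S$. Since $h_\lambda(s)/s$ is nonincreasing, $h_\lambda$ is subadditive, and (b) gives
\begin{equation}\label{eqn:minority}
h_\lambda(|S|)\le m_j.
\end{equation}

\subsection{The Sketch}
Let $\lambda_0=\max\{1/\eps,d/\ell\}$. First apply Lemma \ref{lem:clusters} to $H$ with parameter $\lambda_0$. We call this the {\em base} decomposition, and write $H_0$ for the edges it keeps and $S_j$ for its minority sets.

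The {\em scales} are the numbers $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ that are at most $d$. Apply Lemma \ref{lem:clusters} once for each scale, in decreasing order: first to $H_0$, and after that to the edges discarded at the previous scale. The set $F_\lambda$ of edges kept at scale $\lambda$ has size $O(\lambda n)$. Its edges of class $j$ form the {\em group} $(\lambda,j)$, and $S_{\lambda,j}$ denotes the corresponding minority set. At most $14\lambda_0n$ edges of $H$ belong to no group. We store these edges explicitly, and we store all the partitions. This takes $O(\Phi)$ bits.

For each scale put
$$K=K_\lambda=D/\lambda\ge1,\qquad\eps_\lambda=\eps\lambda/d.$$
We may spend $O(\lg(2K))$ bits per edge of $F_\lambda$ and incur relative error $O(\eps_\lambda)$, because
\begin{equation}\label{eqn:sums}
\sum_\lambda\lambda n\lg(2K_\lambda)=O(\Phi),\qquad\sum_\lambda\eps_\lambda\le2\eps.
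\end{equation}
Note that $\eps_\lambda\ge\eps/K$ and $\eps_\lambda\ge\eps/\ell$. Hence $\sqrt k=\eps K\lambda\le\eps_\lambda K^2\lambda$. Also $\lambda s=h_\lambda(s)$ for $s\le\lambda$, and $\lambda s\le h_\lambda(s)^2/\lambda^2$ for $s\ge\lambda$. Together these show that for $\rho\ge1$,
\begin{equation}\label{eqn:size}
h_\lambda(s)\le\rho k/\eps_\lambda^2\quad\Longrightarrow\quad\lambda s\le\rho K^4h_\lambda(s)\ \text{ and }\ \sqrt k\,s\le\rho K^6\eps_\lambda h_\lambda(s).
\end{equation}

For each group $(\lambda,j)$ and each integer $0\le i\le2\ell$, sample the edges of the group independently with probability $2^{-i}$. Store the exact weighted degrees of the sample. Store also a filter for its weights divided by $2^{j+1}$, viewed as a vector indexed by pairs of vertices, with
$$\gamma_i=1/\lceil2^{2i+1}K^6\rceil.$$
If the group has $m$ edges, the sample has at most $2^{1-i}m+O(k)$ edges except with probability $2^{-k}$, in which case the encoder gives up. So the group costs $O(m\lg(2K)+n\ell^2)$ bits. There are $O(\ell^2)$ groups, and by \eqref{eqn:sums} the total is $O(\Phi)$.

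The remaining difficulty is the additive term $k$ in Lemma \ref{lem:filter}, which becomes $k2^j$ in class $j$. Given a cut, call the group $(\lambda,j)$ {\em critical} if
$$2^j>\eps_\lambda\widetilde C/k.$$
For a critical group, \eqref{eqn:mj} and \eqref{eqn:minority} give $h_\lambda(|S_{\lambda,j}|)\le m_j<k/\eps_\lambda$. By \eqref{eqn:size} with $\rho=1$ and the definition of $h_\lambda$,
\begin{equation}\label{eqn:critical}
\lambda|S_{\lambda,j}|\le\min\{K^4,\ell\}\,m_j.
\end{equation}
An edge is {\em exposed} by the cut if it belongs to a critical group $(\lambda,j)$ and has both endpoints in $S_{\lambda,j}$. The last part of the sketch is supplied by the following lemma.

\begin{lemma}[Marking]\label{lem:mark}
There is a set of marked edges such that, for every cut, the exposed edges that are not marked have total weight at most $13\eps C$. Given the stored degrees, the endpoints and groups of the marked edges can be described in $O(\Phi)$ bits.
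\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cutub}]
The decoder computes the contribution of the explicitly stored edges exactly. Fix a group $(\lambda,j)$, and let $S=S_{\lambda,j}$ and $s=|S|$. The decoder knows $S$. In the group, or in any sample of it, the weight crossing the cut equals the sum of the degrees in $S$ minus twice the weight inside $S$.

Suppose the group is not critical. Let $i$ be the largest positive integer with $2^ik\le\eps_\lambda^2h_\lambda(s)$, or $i=0$ if there is none. By \eqref{eqn:minority}, $i\le2\ell$. The decoder estimates the crossing weight of sample $i$, applying the filter to all pairs inside $S$, and multiplies by $2^i$. By Lemma \ref{lem:filter} and \eqref{eqn:size} with $\rho=2^{i+1}$, the filter causes an error of
$$O\big(2^j2^i(\gamma_i\sqrt k\,s+k)\big)=O\big(\eps_\lambda2^jm_j+k2^j\big).$$
If $i\ge1$ there is also a sampling error. Since at most $m_j$ edges of the group cross the cut and $2^ik\le\eps_\lambda^2m_j$, Bernstein's inequality bounds it by
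$$O\big(2^j(\sqrt{2^ikm_j}+2^ik)\big)=O(\eps_\lambda2^jm_j).$$

Suppose the group is critical. The decoder uses sample $0$, which is the whole group, and applies the filter only to the marked edges of the group inside $S$. These lie in the support, so by \eqref{eqn:size} the filter causes an error of $O(2^j\gamma_0\sqrt k\,s)=O(\eps_\lambda2^jm_j)$. The only other error is twice the weight of the unmarked exposed edges of the group.

All these bounds hold together with probability $1-\plog(n)2^{-k}$. The terms $\eps_\lambda2^jm_j$ sum to $O(\eps C)$ by \eqref{eqn:mj} and \eqref{eqn:sums}. The terms $k2^j$ of the noncritical groups at scale $\lambda$ sum to at most $2\eps_\lambda\widetilde C$, and so to $O(\eps C)$ over all scales. The unmarked exposed edges contribute $O(\eps C)$ by Lemma \ref{lem:mark}.
\end{proof}

\subsection{Marking Dense Subgraphs}
We will mark the edges inside small sets that contain too much weight compared with their capacity. To define capacities, we attach each end of each grouped edge to a {\em port}. If $k\le\ell^6$, the ports are simply the vertices. If $k>\ell^6$, an edge $uv$ of group $(\lambda,j)$ has the ports $(u,\lambda,j)$ and $(v,\lambda,j)$. We ignore ports with no edges. Given capacities $a_p>0$, the {\em load} of a port $p$ is the total weight of the grouped edges attached to it, divided by $a_p$.

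\begin{lemma}\label{lem:ports}
There are capacities such that:
\begin{enumerate}
\item[(i)] the total load is $O(n+\eps nd/\ell)$, and the ports meeting $F_\lambda$ have total load $O(nK_\lambda^5)$;
\item[(ii)] every port meeting the group $(\lambda,j)$ has capacity at least $\lambda2^j/K_\lambda^5$;
\item[(iii)] for every cut, the set of ports of exposed edges has total capacity at most $13C$.
\end{enumerate}
\end{lemma}
\begin{proof}
First suppose $k>\ell^6$. Give the port $(u,\lambda,j)$ the capacity
$$\frac\lambda d\cdot\frac{\lambda2^j}{\min\{K^4,\ell\}}.$$
Since $d/\lambda\le K$, (ii) holds. The ports of scale $\lambda$ have total load $O(n\cdot(d/\lambda)\min\{K^4,\ell\})$. This is $O(nK^5)$, and its sum over the scales is $O(n\ell^2)$. As $\eps d=\min\{\sqrt k,1/\eps\}\ge\ell^3$, this proves (i). By \eqref{eqn:critical}, the capacity in (iii) is at most $\sum_\lambda(\lambda/d)\sum_j2^jm_j\le4C$.

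Now suppose $k\le\ell^6$, so that $d=D$. Let $a_u$ be the total weight of the $\lceil D\rceil$ heaviest edges of $H_0$ at $u$, or of all of them if there are fewer. A vertex with $r$ edges in $H_0$ has load at most $1+r/D$, so the total load is $O(n)$. This proves (i). A vertex meeting the group $(\lambda,j)$ has at least $\lambda$ edges of $H_0$ of class at least $j$. Since $\lambda\le D$ we get $a_u\ge\lambda2^j$, which proves (ii).

For (iii) we use the fact, familiar from \cite{kt}, that a cut with few edges can separate only a few vertices from a large cluster. This forces the different decompositions to agree on which vertices are in the minority. By \eqref{eqn:minority} and $\lambda_0\ge1/\eps$, the base minority sets satisfy
\begin{equation}\label{eqn:base}
|S_j|\le\eps\ell m_j\le\eps\ell C/2^j.
\end{equation}
Assume there is a critical group, and let $j_0$ be the lowest class of one. Then $2^{j_0}>\eps C/(k\ell)$, so $|S_{j_0}|\le\ell^8$. Let $j_1\le j_0$ be the least nonnegative integer with $2^{j_1}\ge C/(D\ell^8)$, and put $R=S_{j_1}$. Then
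$$|R|\le\sqrt k\,\ell^9\le\ell^{12}\le\lambda_0/2.$$

Let $Q$ be a nonsingleton cluster of level $j\ge j_1$ in any of our decompositions. It is either a base cluster or is connected by edges of $H_0$ of class at least $j$. In both cases it lies inside a base cluster of level $j$, and hence inside one of level $j_1$. Therefore the cut divides $Q$ into $Q\cap R$ and $Q\setminus R$. Since $|Q|>\lambda_0\ge2|R|$, the smaller part is $Q\cap R$. It follows that $S_{\lambda,j}\subseteq S_{j_0}\subseteq R$ for every critical group $(\lambda,j)$.

It remains to bound $\sum_{u\in S_{j_0}}a_u$. Three kinds of edges of $H_0$ contribute.
\begin{itemize}
\item Edges of class below $j_1$ weigh at most $2C/(D\ell^8)$ each. At most $\ell^8\lceil D\rceil$ of them are counted, so they contribute at most $4C$.
\item Edges of class at least $j_1$ with exactly one endpoint in $R$ cross the cut, so they contribute at most $C$.
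\item An edge of class $j\ge j_1$ with both endpoints in $R$ lies in a nonsingleton base cluster of level $j$, so both endpoints are in $S_j$. By \eqref{eqn:base} there are at most $|S_j||R|\le\eps\ell^{13}m_j\le m_j$ such edges. Each is counted at most twice, so they contribute at most $\sum_j2^{j+2}m_j\le8C$.
\end{itemize}
The total is at most $13C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mark}]
A {\em block} is a pair $(B,c)$, where $c$ is a positive integer no larger than the total weight of $H$, and $B$ is a set of ports with total capacity $a(B)\le13c$. It {\em covers} an edge of group $(\lambda,j)$ if both ports of the edge are in $B$ and $2^j>\eps_\lambda c/k$.

As long as some block covers unmarked edges of total weight more than $\eps\,a(B)$, choose one for which $B$ is minimal under inclusion given $c$. Record this block and mark the edges it covers. For any cut, the ports of the exposed edges together with $c=C$ form a block by (iii), and this block covers all the exposed edges. So when the process stops, the unmarked exposed edges weigh at most $13\eps C$.

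We now bound the cost. By minimality, each port $p$ of a recorded block meets newly marked edges of weight more than $\eps a_p$, since otherwise $p$ could have been removed. Hence the number of recorded blocks containing $p$ is at most its load divided by $\eps$. By (i), listing all the recorded blocks takes
$$O\Big(\frac\ell\eps\Big(n+\frac{\eps nd}\ell\Big)\Big)=O(n\ell/\eps+nd)$$
bits.

Finally we must say which pairs inside these blocks are edges. Fix a scale $\lambda$ and a recorded block $(B,c)$. Let $B_\lambda$ be the set of ports in $B$ that meet $F_\lambda$. For each $j$ with $2^j>\eps_\lambda c/k$, let $B_{\lambda,j}$ be the set of ports in $B$ that meet the group $(\lambda,j)$. The decoder knows these sets from the stored degrees. By (ii), $|B_{\lambda,j}|\le13cK^5/(\lambda2^j)$. Summing the geometric series, and using $k=\eps^2K^2\lambda^2$ and $\eps_\lambda\ge\eps/K$, we find
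$$\sum_j|B_{\lambda,j}|^2\le|B_\lambda|\cdot\frac{26kK^5}{\eps_\lambda\lambda}\le26\eps\lambda K^8|B_\lambda|.$$
By (i), the sum of $|B_\lambda|$ over the recorded blocks is $O(nK^5/\eps)$. So the decoder can list $O(\lambda nK^{13})$ candidates, each consisting of a pair of vertices and a class, that include all the marked edges of $F_\lambda$. There are $O(\lambda n)$ such edges, and specifying them as a subset of the list takes $O(\lambda n\lg(2K))$ bits. By \eqref{eqn:sums} the sum over all scales is $O(\Phi)$.
\end{proof}

\begin{remark}
The assumption $\eps\le\lg^{-13}n$ pays for the partitions and degrees, and is used in Lemma \ref{lem:ports}. Theorems \ref{thm:spec} and \ref{thm:cutlb} do not need it. We have not proved that Theorem \ref{thm:cutlb} is tight for all larger $\eps$. Our results concern space only; in particular, the encoder for cuts as described takes exponential time.
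\end{remark}

\end{document}
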